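# Uniform Minors, Spikes, and the Field Size of Maximally Recoverable Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter asks whether the MDS codes obtained by puncturing and shortening a maximally recoverable code determine the field size that it needs. The question is answered for linear systematic codes in which each parity symbol depends on a prescribed set of data symbols. A family of such topologies admits maximally recoverable codes over a single finite field if and only if its nontrivial uniform minors, and its minors from one family of spikes, have bounded size. The resulting bound on the field size is independent of the code length. It is doubly exponential in a polynomial of the size of these minors, and a double exponential is necessary. Uniform minors alone do not suffice: there are topologies of length $n$ whose uniform minors are all representable over $\mathbb F_{16}$, but which need fields of size $2^{\Omega(n^{1/4})}$ in every characteristic.

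## I. Introduction

In a distributed storage system, the layout of the network restricts which data symbols may enter each parity symbol. A code that corrects every erasure pattern permitted by such a *topology* is called *maximally recoverable* (MR). The notion goes back to [2], [3], where each parity symbol protects a prescribed group of data symbols. All topologies in this letter are of this systematic kind, and all codes are linear.

An MR code of length $n$ and dimension $k$ exists over $\mathbb F_q$ whenever $q>\binom{n-1}{k-1}$ [2]. Lower bounds are known for particular layouts, including locally recoverable codes (MR-LRCs) [5] and grids [6]; see [7] for a survey. The most direct way to obtain one is to find a long MDS code by puncturing and shortening, that is, a uniform minor of the associated matroid. This was done for MR-LRCs in [4], and Grezet, Westerbäck, Freij-Hollanti, and Hollanti [1] determined the largest such minors. For the codes of [1] with at least two global parities, these minors have at least $n/2$ elements, so they also bound the required field size from above.

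For a general topology, the uniform minors can stay small while the length grows. Does the field then stay small? This is known in the two smallest cases. The matroids in question are gammoids, so they have no $M(K_4)$ minor. By the excluded-minor theorems for $\mathbb F_2$ and $\mathbb F_3$, they are binary if they have no $U_4^2$ minor, and ternary if they have no $U_5^2$ or $U_5^3$ minor [8]. Arbitrary matroids without the last two minors are studied in [9].

In this letter, we show that there is exactly one further obstruction, a family of spikes $Z_t$. Suppose that the nontrivial uniform minors have at most $u$ elements and that no $Z_t$ with $t>s$ is a minor. Then for every prime $p$ there is an MR code over $\mathbb F_{p^d}$ with
$$d\le (5u^2s)^{125u^3},$$
whatever the length. It follows that uniform minors alone bound the field size when $u\le5$, whereas they fail to do so when $u=6$. We then give two lower bounds, valid in every characteristic. Bounded $u$ is compatible with $q\ge2^{\Omega(n^{1/4})}$, and $u,s\le m$ is compatible with $q\ge 2^{2^{\Omega(m)}}$.

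The link between spikes and subset sums is well known [10]. Our upper bound adapts an induction from the theory of graphs without long ladders [11]. The lower bounds use Blokhuis's polynomial argument for Sperner capacity [12] and the ratio-set method of sum-product theory [13].

## II. Preliminaries

We refer to [8] for matroids. The uniform matroid of rank $j$ on $m$ elements is $U_m^j$, and it is *nontrivial* if $2\le j\le m-2$. Symmetric difference is written $\triangle$. A 2-connected graph has at least three vertices.

**Definition 1.** A *topology* is a bipartite graph $G$ with sides $D$ (data symbols) and $R$ (parity symbols). A set of vertices is *matchable* if it induces a subgraph with a perfect matching; the empty set is matchable. A *weighting* is a matrix $A\in\mathbb F_q^{R\times D}$ that vanishes off the edges, and $A[X]$ is its submatrix on a vertex set $X$. The weighting is *MR* if $\det A[X]\ne0$ for every matchable $X$. If such a weighting exists, $G$ is *realizable* over $\mathbb F_q$.

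The set $D\triangle X$ is an information set of the code $\{(x,Ax)\}$ exactly when $A[X]$ is square and nonsingular. Hence all MR weightings give the same matroid $M(G)$, whose bases are the sets $D\triangle X$ with $X$ matchable. The topology is realizable over $\mathbb F_q$ if and only if $M(G)$ is representable over $\mathbb F_q$. Exchanging $D$ and $R$ dualizes $M(G)$.

Every minor is obtained by contracting an independent set and deleting a coindependent set. In terms of $G$, this reads as follows.

**Proposition 1.** *Let $I$ and $E$ be disjoint vertex sets. The sets $(D\cap E)\triangle X$, where $X\subseteq E$ and $X\cup I$ is matchable, are the bases of a minor of $M(G)$ on $E$, provided there is at least one. Every minor arises in this way.*

This minor is uniform exactly when $X\cup I$ is matchable whenever it has equally many vertices on both sides. Consequently, *adding edges to a topology preserves its uniform minors*.

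**Lemma 1** ([14, Lemma 1.2])**.** *An $[m,j]$ MDS code over $\mathbb F_q$ with $j\ge2$ has $m\le q+j-1$.*

Applying this to a code and its dual shows that a nontrivial uniform matroid representable over $\mathbb F_q$ has at most $2q-2$ elements.

Call a vertex set *elementary* if it induces a 2-connected graph in which every edge lies in a perfect matching. By the Dulmage–Mendelsohn decomposition [15, Ch. 4], for matchable $X$ the matrix $A[X]$ can be permuted into block triangular form, with each diagonal block coming from an edge or an elementary set. So a weighting is MR if and only if all edge weights are nonzero and $\det A[X]\neq0$ for every elementary $X$.

**Lemma 2.**

1. *If all 2-connected blocks of $G$ are realizable over $\mathbb F_q$, then so is $G$.*
2. *If $vw$ is an edge and some weighting over $\mathbb F_q$ is MR on both $G-v$ and $G-w$, then $G$ is realizable over $\mathbb F_{q^2}$.*

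*Proof.* The first claim holds because every elementary set lies in one block. For the second, change the weight of $vw$ to some $\xi\in\mathbb F_{q^2}\setminus\mathbb F_q$. If an elementary set $X$ contains $v$ and $w$, then $X-v-w$ is matchable, and $\det A[X]\in\pm\xi\det A[X-v-w]+\mathbb F_q$ is nonzero. ∎

**Definition 2.** The topology $\Theta_t$ has data symbols $x_0,\dots,x_t$ and parity symbols $y_0,\dots,y_t$, and is the union of the paths $y_0x_jy_jx_0$ for $1\le j\le t$. Put $Z_t=M(\Theta_t)$, a spike with tip $x_0$ and cotip $y_0$.

For a topology $G$, let $u(G)$ be the largest size of a nontrivial uniform minor of $M(G)$, or $3$ if there is none. Let $s(G)$ be the largest $t$ such that $Z_t$ is a minor of $M(G)$, or $1$ if there is none.

We also need the *free spike* $F_t$. Its ground set consists of $t$ disjoint pairs, called *legs*, and its bases are the $t$-sets containing at most one whole leg. Taking $I=\{x_0,y_0,x_t,y_t\}$ in Proposition 1 shows that $F_{t-1}$ is a minor of $Z_t$. Note that $F_3=U_6^3$.

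## III. Uniform Minors, Spikes, and an Upper Bound on $q$

We first show that the spikes are an obstruction which uniform minors do not detect.

**Proposition 2.** *The topology $\Theta_t$ is realizable over $\mathbb F_{p^d}$ if and only if $t\le d(p-1)$. After the edge $x_0y_0$ is added, it is realizable over $\mathbb F_4$. In particular, $u(\Theta_t)\le6$.*

*Proof.* Give the $j$th path nonzero weights $a_j,b_j,c_j$, in order. The elementary sets are the unions of at least two paths. The paths indexed by $J$ give the determinant
$$\pm\prod_{j\in J}b_j\cdot\sum_{j\in J}\frac{a_jc_j}{b_j}.$$
So $\Theta_t$ is realizable exactly when the field contains a sequence of $t$ elements with no nonempty subsequence of sum zero. By Olson's theorem [16], the longest such sequence in $\mathbb Z_p^d$ has $d(p-1)$ terms.

Deleting $x_0$ or $y_0$ leaves a tree, on which the all-one weighting over $\mathbb F_2$ is MR. Lemma 2 gives the second claim. The third follows from Lemma 1, since adding an edge preserves uniform minors. ∎

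For the next three propositions, fix integers $u\ge3$ and $s\ge1$ and a topology $G$ with $u(G)\le u$ and $s(G)\le s$. Put
$$\lambda=4u+2,\qquad \kappa=s(\lambda u+1),\qquad c=\lambda\kappa^{\lambda}.$$

A *ladder* consists of disjoint paths $P$ and $Q$, possibly single vertices, together with paths from $P$ to $Q$ called *rungs*. The interiors of the rungs must be disjoint from each other and from $P\cup Q$, and their ends on $P$ must be distinct. A ladder need not be an induced subgraph.

**Proposition 3.** *Every ladder in $G$ has at most $\lambda$ rungs. Two vertices on the same side are joined by at most $u$ internally disjoint paths.*

*Proof.* Call a path *even* if it has an even number of vertices. A disjoint union of even paths is matchable.

Assume first that there are $t\ge4$ rungs with both ends in $R$. In this case we allow their ends to coincide, which also covers the second claim. Discard all other rungs, and trim $P$ and $Q$ so that their ends lie in $R$. Let $x_j\in D$ be the first vertex of rung $j$ after $P$. Put $E=\{x_1,\dots,x_t\}$, and let $I$ consist of the other vertices of the ladder.

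For $i\ne j$, remove from $I\cup\{x_i,x_j\}$ two even paths: rung $i$ without its end on $Q$, and rung $j$ without its end on $P$. What remains of $P$, $Q$ and the other rungs consists of even paths. Thus $I\cup\{x_i,x_j\}$ is matchable. Proposition 1 gives a $U_t^{t-2}$ minor, so $t\le u$.

Assume now that $t\ge5$ rungs join vertices $y_1,\dots,y_t\in R$, in this order along $P$, to vertices of $Q$ in $D$. For $j<t$, let $x_j$ be the successor of $y_j$ on $P$. Replace $P$ by its subpath from $x_1$ to $x_{t-1}$, keep only the rungs $2,\dots,t-1$, and trim $Q$ so that its ends lie in $D$. Put $E=\{x_1,\dots,x_{t-1}\}$, and let $I$ consist of the other vertices of this ladder.

For $i<j<t$, rung $j$ is an even path. Removing it together with $x_i$ and $x_j$ leaves only even paths in $P$, in $Q$, and in the interiors of the other rungs. Thus $(I\cup E)\setminus\{x_i,x_j\}$ is matchable. We obtain a $U_{t-1}^2$ minor, so $t\le u+1$.

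By duality, the same bounds hold with $D$ and $R$ exchanged. The four kinds of rungs therefore number at most $2u+2(u+1)=\lambda$. ∎

**Proposition 4.** *Two nonadjacent vertices $x,y$ of $G$ are joined by at most $\kappa$ internally disjoint paths.*

*Proof.* By Proposition 3, we may assume that $x$ and $y$ lie on opposite sides. Take $t$ such paths, and shorten each to an induced path. Each has odd length at least three. Say that two of them *touch* if an edge joins their interiors.

Let $P$ be the interior of one path. For each path touching it, choose one connecting edge. If $z\in P$ lies on $b$ chosen edges, then $z$ is joined to each of $x$ and $y$ by $b$ internally disjoint paths. One of $x,y$ is on the same side as $z$, so $b\le u$. Keeping one chosen edge for each such $z$ gives a ladder with $Q=\{x\}$, so there are at most $\lambda$ such vertices. Hence each path touches at most $\lambda u$ others.

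We can therefore select $t'\ge t/(\lambda u+1)$ paths, no two of which touch. They induce a copy of $\Theta_{t'}$ in which each middle edge is subdivided an even number of times. Placing the subdividing vertices in $I$ gives a $Z_{t'}$ minor. Thus $t'\le s$ and $t\le\kappa$. ∎

The next proposition shows that a vertex of arbitrarily large degree costs only a bounded field extension. Its proof uses a variant of the centered colorings of [17].

**Proposition 5.** *Let $H$ be an induced subgraph of $G$ and $v$ a vertex of $H$. If $H-v$ is realizable over $\mathbb F_q$, then $H$ is realizable over $\mathbb F_{q^c}$.*

*Proof.* Let $N$ be the set of neighbors of $v$ in $H$, and let $K$ be a component of $H-v-N$. We claim that $K$ has at most $\kappa^\lambda$ neighbors in $N$. Take a rooted spanning tree of $K$, attach each of these neighbors as a leaf, and remove the vertices with no descendant in $N$. A vertex with $b$ children is not adjacent to $v$ and is joined to it by $b$ internally disjoint paths, so $b\le\kappa$. A path from the root to a leaf has at most $\lambda$ vertices with two or more children, since each of them starts a rung leading to $Q=\{v\}$. The claim follows.

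Let $\Gamma$ be obtained from $H-v$ by contracting each such component to a *node*. Every edge of $\Gamma$ joins a node to a vertex of $N$. A path in $\Gamma$ has at most $\lambda$ vertices in $N$, since it lifts to a path in $H-v$ on which each of these vertices is adjacent to $v$.

In each component of $\Gamma$ that has an edge, take a depth-first search tree rooted at a node. Every edge then joins an ancestor to a descendant. The *owner* of $w\in N$ is its neighbor of least depth, which is an ancestor of $w$. Owners have at most $\lambda$ different depths. Number the neighbors of each node by distinct integers from $1,\dots,\kappa^\lambda$. Color $w$ by the depth of its owner together with its number at that owner, and color isolated vertices arbitrarily. At most $c$ colors are needed.

We show that in every connected subgraph $F$ of $H-v$ meeting $N$, some color occurs exactly once. We may assume $|F\cap N|\ge2$. The image of $F$ in $\Gamma$ is connected, so one of its vertices, say $z$, is an ancestor of all the others. Consider the vertices of $F\cap N$ whose owners have the least depth. This depth is at most that of $z$, because $z$ either lies in $F\cap N$ or has a neighbor there. So these owners all lie on the path from the root to $z$, and hence coincide. The vertices considered therefore have distinct colors, none of which occurs elsewhere in $F$.

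Now identify the colors with a basis of $\mathbb F_{q^c}$ over $\mathbb F_q$. Extend an MR weighting of $H-v$ by giving each edge $vw$ the color of $w$ as its weight. Let $X\ni v$ be elementary. Then $X-v$ induces a connected graph, so some $w\in X\cap N$ has a color occurring only once in $X$. Expand $\det A[X]$ along $v$. The coefficient of this basis element is $\pm\det A[X-v-w]$, which is nonzero because $X-v-w$ is matchable. ∎

We can now prove the upper bound. The induction is that of [11], with rungs counted as above.

**Theorem 1.** *For all $u\ge3$ and $s\ge1$ there is an integer $d\le(5u^2s)^{125u^3}$ such that every topology $G$ with $u(G)\le u$ and $s(G)\le s$ is realizable over $\mathbb F_{p^d}$ for every prime $p$.*

*Proof.* Let $B$ be a 2-connected induced subgraph with distinct vertices $z_1,z_2$. Let $\ell=\ell(B,z_1,z_2)$ be the largest number of rungs of a ladder in $B$ whose paths $P$ and $Q$ start at $z_1$ and $z_2$. Then $1\le\ell\le\lambda$. We prove by induction on $\ell$ that $B$ is realizable over the extension of $\mathbb F_p$ of degree $c^{(\lambda+2)\ell}$.

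Take internally disjoint paths $P_1,P_2$ from $z_1$ to $z_2$ in $B$. Disjoint paths between their interiors yield a ladder. By Menger's theorem and Proposition 3, some set of at most $\lambda$ vertices meets all paths between the two interiors in $B-z_1-z_2$. Add $z_1$ and $z_2$ to this set and call the result $W$.

Let $B'$ be a 2-connected block of $B-W$. It is disjoint from one of the two paths, say $P_1$. As $B$ is 2-connected, there are two disjoint paths from $P_1$ to $B'$ that meet $P_1\cup B'$ only at their ends. Let them run from $a_1$ to $z_1'$ and from $a_2$ to $z_2'$, where $a_1$ precedes $a_2$ on $P_1$.

Using these two paths and the end segments of $P_1$, any ladder in $B'$ starting at $z_1',z_2'$ extends to one starting at $z_1,z_2$. The segment of $P_1$ from $a_1$ to $a_2$ is an additional rung. Hence $\ell(B',z_1',z_2')<\ell$. In particular, no such block exists when $\ell=1$.

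By induction and Lemma 2, $B-W$ is realizable in degree $c^{(\lambda+2)(\ell-1)}$. Restoring the at most $\lambda+2$ vertices of $W$ by Proposition 5 completes the induction.

By Lemma 2 again, $G$ is realizable in degree $d=c^{\lambda(\lambda+2)}\le\kappa^{(\lambda+1)^3}$. Finally, $\kappa\le5u^2s$ and $\lambda+1\le5u$. ∎

**Theorem 2.** *A family of topologies is realizable over a single finite field if and only if $u(G)$ and $s(G)$ are bounded on it. In that case the field can be chosen in any characteristic. The family of all $G$ with $u(G)\le5$ has this property, and the family of all $G$ with $u(G)\le6$ does not.*

*Proof.* If $G$ is realizable over $\mathbb F_q$, then $u(G)<2q$ by Lemma 1 and $s(G)<q$ by Proposition 2. The converse is Theorem 1. For $t\ge4$, the matroid $Z_t$ has the minor $F_3=U_6^3$, so $u(G)\le5$ implies $s(G)\le3$. The last family contains every $\Theta_t$. ∎

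## IV. Small Minors and Lower Bounds on $q$

The topology $\Theta_t$ needs an exponentially large field in any fixed characteristic, but it is realizable over a prime field of linear size. To obtain large fields in all characteristics, we compose topologies.

A *network* is a topology with two *terminals* $x\in D$ and $y\in R$. A set $X$ of other vertices is *active* if both $X$ and $X\cup\{x,y\}$ are matchable. Under an MR weighting, the Schur complement of $A[X]$ in $A[X\cup\{x,y\}]$ is then a nonzero scalar, called a *value* of the network. A single edge is a network whose only value is its weight.

The *series connection* of disjoint networks with terminals $x_i,y_i$, $1\le i\le L$, has new terminals $x,y$ and new edges $yx_1,y_1x_2,\dots,y_Lx$. The *parallel connection* of several series connections identifies their terminals. Let $\Pi$ be the path with three edges, which is the series connection of one edge. Then $\Theta_t$ is the parallel connection of $t$ copies of $\Pi$. The parts of a connection are induced subgraphs, so an MR weighting restricts to an MR weighting on each.

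**Proposition 6.** *Fix an MR weighting of a connection, and let $v_i$ be any value of its $i$th part.*

1. *A series connection has the value $a/(v_1\cdots v_L)$, where $a\ne0$ depends only on the new edges.*
2. *A parallel connection has the value $\sum_{i\in J}v_i$ for every nonempty $J$. In particular, these sums are nonzero.*

*Proof.* Let $X_i$ be an active set with value $v_i$. In a series connection, $\bigcup_i(X_i\cup\{x_i,y_i\})$ is active. Eliminating the blocks $A[X_i]$ leaves a path with weight $v_i$ on $x_iy_i$. Its value is as stated, where $a$ is $(-1)^L$ times the product of the new weights. In a parallel connection, $\bigcup_{i\in J}X_i$ is active and its matrix is block diagonal, so the Schur complements add. ∎

The following lemma is Blokhuis's argument [12], applied to a directed cycle of length $\ell$.

**Lemma 3.** *Let $\ell\ge2$ and $S_1,\dots,S_t\subseteq\mathbb F_q$, where each $S_i$ contains $\ell$ elements with sum zero. Suppose that no nonempty sum with at most one term from each $S_i$ is zero. Then $q\ge(\ell/(\ell-1))^t\ge e^{t/\ell}$.*

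*Proof.* Partial sums give maps $\pi_i:\mathbb Z_\ell\to\mathbb F_q$ with $\pi_i(z+1)-\pi_i(z)\in S_i$ for all $z$. Let $\Phi\subseteq\mathbb Z_\ell^t$ be a largest fiber of $a\mapsto\sum_i\pi_i(a_i)$, so that $|\Phi|\ge\ell^t/q$. By hypothesis, distinct $a,b\in\Phi$ satisfy $b-a\notin\{0,1\}^t$.

Represent $\mathbb Z_\ell$ by $0,\dots,\ell-1$, and consider the real polynomials
$$f_a(Y)=\prod_{i=1}^t\ \prod_{z\in\mathbb Z_\ell\setminus\{a_i,\,a_i+1\}}(Y_i-z),\qquad a\in\Phi.$$
For $a,b\in\Phi$ we have $f_a(b)\ne0$ exactly when $a=b$, so these polynomials are linearly independent. They have degree $\ell-2$ in each variable. Hence $|\Phi|\le(\ell-1)^t$. ∎

**Theorem 3.** *For every $m\ge2$ there is a topology of length $n=2m^3(m+1)+2$ such that all its uniform minors are representable over $\mathbb F_{16}$, while every field over which it is realizable satisfies*
$$q\ge2^m\ge2^{(n/4)^{1/4}}.$$

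*Proof.* Connect $m$ copies of $\Theta_m$ in series, and let $G$ be the parallel connection of $m^2$ copies of the result.

Add an edge between the terminals of each copy of $\Theta_m$, and one between the terminals of $G$. Give each enlarged copy of $\Theta_m$ an MR weighting over $\mathbb F_4$, as in Proposition 2, and give all other edges weight one. After either terminal of $G$ is deleted, the enlarged copies are the only 2-connected blocks. By Lemma 2, the enlarged topology is realizable over $\mathbb F_{16}$. It retains all uniform minors of $M(G)$, which proves the first claim.

Suppose that $G$ has an MR weighting over a field of characteristic $p$ and size $q<2^m$. In each copy of $\Theta_m$, two distinct sets of paths have the same sum of values. Remove their intersection. By Proposition 6, neither remaining set is empty. If $v$ is their common sum, then $v$ and $2v$ are both values of this copy. In particular, $p$ is odd.

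Each series connection therefore has values $w,2w,\dots,2^mw$, for some $w$ depending on the connection. The binary expansion of $p<2^m$ has $\ell$ nonzero digits, where $2\le\ell\le m$. Multiplying it by $w$ gives $\ell$ values with sum zero. Proposition 6 and Lemma 3 now yield $q\ge e^{m^2/\ell}>2^m$, a contradiction. ∎

It remains to show that the double exponential in Theorem 1 cannot be avoided. Fix $L\ge1$. Let $N_0$ be a single edge, and let $N_{j+1}$ be the parallel connection of $\Pi$ with a series connection of $L$ copies of $N_j$. All vertex degrees in $N_j$ are at most three.

**Proposition 7.** *For all $L$ and $h\ge1$, both $u(N_h)$ and $s(N_h)$ are at most $28h+2$.*

*Proof.* Consider a minor on a set $E$, described as in Proposition 1, that is either a nontrivial uniform matroid or a free spike. Since $Z_t$ has the minor $F_{t-1}$, it suffices to prove $|E|\le28h+2$. Call a vertex set *heavy* if it contains at least six elements of $E$.

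Let $V_1,V_2$ be two adjacent runs of consecutive copies in one series connection, and let $V_3$ be the rest of $N_h$. We claim that these three sets are not all heavy. Suppose they are.

Exactly three edges join different parts, one from $V_i\cap R$ to $V_{i+1}\cap D$ for each $i$ modulo $3$. For a basis $B$ of the minor, choose a corresponding perfect matching, and let $\varepsilon_i\in\{0,1\}$ record whether it uses the $i$th of these edges. Counting the vertices on the two sides of $V_i$ gives
$$|B\cap V_i|=b_i+\varepsilon_i-\varepsilon_{i-1},\tag{1}$$
where the $b_i$ do not depend on $B$ and sum to the rank. In particular, $|B\cap V_i|$ takes at most three values.

Assume first that the minor is $U_m^j$. If $3\le j\le m-3$, then $|B\cap V_1|$ takes at least four values. If $j=2$, each $|B\cap V_i|$ takes the values $0$ and $2$, so every $b_i$ equals $1$ and the rank is $3$. If $j=m-2$, the same reasoning gives rank $m-3$. All three cases are impossible.

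Assume now that the minor is a free spike. Every transversal of the legs is a basis, so by (1) at most two legs have exactly one element in $V_i$. Thus each $V_i$ contains two whole legs. Fix a transversal $B$. Filling one leg and emptying another gives a basis. Doing so with legs in different parts shows that both $|B\cap V_i|+1$ and $|B\cap V_i|-1$ occur in (1), so $|B\cap V_i|=b_i$.

Let $B_i$ be obtained from $B$ by filling one leg and emptying another, both inside $V_i$. By (1), the matching of $B_i$ uses either all three connecting edges or none. Two of these bases, say $B_i$ and $B_j$, make the same choice. Take the matching of $B_i$ inside $V_i$ and that of $B_j$ elsewhere. This yields a basis containing two whole legs, a contradiction. The claim is proved.

We now show by induction that a copy of $N_j$ contains at most $28j+2$ elements of $E$, and at most $14j+2$ if its complement in $N_h$ is heavy. This is clear for $j=0$. A copy of $N_{j+1}$ consists of four vertices and a row of copies of $N_j$. Take the shortest heavy initial run of this row, and then the shortest heavy run following it, as far as these exist. Each such run has at most five elements of $E$ outside its last copy.

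If fewer than two runs are found, all but at most $14$ elements of $E$ in the copy of $N_{j+1}$ lie in one copy of $N_j$. Both bounds then follow by induction.

If two runs are found, the rest of $N_h$ is not heavy by the claim, so only the first bound is needed. All but at most $15$ elements of $E$ lie in the last copies of the two runs, and each of these copies has a heavy complement. The total is at most $2(14j+2)+15\le28(j+1)+2$. ∎

The field size of $N_h$ is governed by a chain of multiplicative groups. We use two standard facts [18]. By the Plünnecke–Ruzsa inequality, $|X+Y|\le K|X|$ implies $|aY-aY|\le K^{2a}|X|$, where $aY$ is the $a$-fold sumset. By the Gauss sum bound, a nontrivial additive character of a finite field $\mathbb K$, summed over a subgroup of $\mathbb K^*$, has absolute value at most $|\mathbb K|^{1/2}$.

**Lemma 4.** *Let $H_0\le H_1\le H_2\le\mathbb F_q^*$. Suppose that for $j=0,1$ there is $\gamma_j\in H_{j+1}$ with $H_j+\gamma_jH_j\subseteq H_{j+1}$. Then $|H_2|\ge|H_0|^{16/15}$.*

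*Proof.* Put $K=|H_2|/|H_0|$ and suppose that $K^{15}<|H_0|$. Let $\Delta=H_1-H_1$. Since $|H_1+\gamma_1H_1|\le K|H_1|$, we have
$$|\Delta|\le K^2|H_1|,\qquad|\Delta+\Delta+\Delta|\le K^6|H_1|<|H_1|^2.$$

Following [13], let $T=\{a/b: a,b\in\Delta,\ b\ne0\}$. If $\xi\notin T$, then $|H_1+\xi H_1|=|H_1|^2$. Hence $\gamma_1\in T$. If $\xi=1+a/b$ with $a,b\in\Delta$, then $b(H_1+\xi H_1)\subseteq\Delta+\Delta+\Delta$, so $\xi\in T$.

Thus $T$ contains $0$ and is closed under adding $1$ and under multiplication by $H_1$. It is therefore closed under adding elements of $H_1$, and equals the subfield $\mathbb K$ generated by $H_1$. Each element of $T$ has at least $|H_1|$ representations $a/b$, so
$$|\mathbb K|\le\frac{|\Delta|^2}{|H_1|}\le K^4|H_1|\le K^5|H_0|<|H_0|^{4/3}.$$

Both $\gamma_0$ and $\gamma_1$ lie in $\mathbb K^*$. Count the solutions of $g+\gamma_0g'+\gamma_1g''=0$ with $g,g',g''\in H_0$ using additive characters of $\mathbb K$. The Gauss sum bound, Cauchy–Schwarz and Parseval's identity show that there are at least
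$$\frac{|H_0|^3}{|\mathbb K|}-|\mathbb K|^{1/2}|H_0|>0.$$
For any solution, $g+\gamma_0g'\in H_1$. Hence $0\in H_1+\gamma_1H_1\subseteq H_2$, which is impossible. ∎

**Theorem 4.** *For every $i\ge1$ there is a topology $G$ of maximum degree three with $u(G),s(G)\le56i+30$ such that every field over which $G$ is realizable satisfies*
$$q>2^{(16/15)^i}.$$

*Proof.* Let $q_0=\lfloor2^{(16/15)^i}\rfloor$, $L=q_02^{q_0}$ and $G=N_{2i+1}$. Proposition 7 bounds the minors. Suppose that $G$ has an MR weighting over $\mathbb F_q$ with $q\le q_0$.

In each series connection of $L$ copies, at least $q$ copies have the same set of values. Starting from $G$, descend into one of these copies at each level. Let $S_j$ be the set of values of the chosen copy of $N_j$, and let $H_j\le\mathbb F_q^*$ be generated by the ratios of elements of $S_j$.

For $v\in S_j$, the iterated product sets of $S_j/v$ grow until they equal $H_j$. So the products of $q$ elements of $S_j$ form a coset of $H_j$. By Proposition 6, the values of the series connection in the chosen copy of $N_{j+1}$ include a coset $bH_j$. If $a$ is the value of the parallel path $\Pi$, then
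$$\{a\}\cup bH_j\cup(a+bH_j)\subseteq S_{j+1}.$$
With $\gamma_j=b/a$, the group $H_{j+1}$ therefore contains $H_j$, $\gamma_j$ and $1+\gamma_jH_j$, and hence $H_j+\gamma_jH_j$.

The group $H_1$ contains the distinct elements $\gamma_0$ and $1+\gamma_0$. Applying Lemma 4 $i$ times gives $q>|H_{2i+1}|\ge2^{(16/15)^i}\ge q_0$, a contradiction. ∎

## V. Conclusion

For systematic topologies, uniform minors and the spikes $Z_t$ are the only obstructions to maximal recoverability over a field of bounded size. Among topologies with $u(G),s(G)\le m$, the worst-case minimum field size $q$ satisfies
$$\Omega(m)\le\log\log q\le O(m^3\log m).$$
Without the spikes, uniform minors can miss a stretched-exponential requirement entirely.

Two questions remain open. The first is the true order of $\log\log q$ above. The second concerns codes specified by the supports of their parity checks, such as MR-LRCs. These are obtained from the systematic code of their Tanner graph by shortening all parity symbols, so Theorem 1 bounds their field size in terms of the minors of that larger code. We have not shown that the minors of the shortened code alone suffice.
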